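\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Grothendieck inequalities for the iterated matrix multiplication tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for every $k$, all exponents $p_1,\dots,p_k\in[1,\infty]$ for which
\[
|\tr(X_k\cdots X_1)|\le K\,\|X_1\|_{p_1,p_2}\|X_2\|_{p_2,p_3}\cdots\|X_k\|_{p_k,p_1}
\]
holds with $K$ independent of the dimensions of the matrices. For $k=3$, Grothendieck's inequality is known to be the only instance. In general the answer is governed by an explicit weight $W$, a piecewise rational function of the exponents. The inequality holds if $W>1$ and fails if $W<1$. If $W=1$, it holds precisely outside three explicit families. We also show that the largest possible modulus of the $n$th eigenvalue of such a product of contractions has order $n^{-W}\log^b(2n)$, for an explicit integer $b$.
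\end{abstract}

\maketitle

\section{Introduction}

Grothendieck's inequality \cite{Gro} can be read as a statement about three matrices. Let $\|X\|_{p,q}$ be the norm of a real or complex matrix as an operator from $\ell_p$ to $\ell_q$. Zhang, Friedland, and Lim \cite{ZFL} wrote the inequality as
\[
|\tr(X_3X_2X_1)|\le K_G\|X_1\|_{1,2}\|X_2\|_{2,\infty}\|X_3\|_{\infty,1},
\]
a bound on a norm of Strassen's matrix multiplication tensor. They proved that the cyclic shifts of $(1,2,\infty)$ are the only triples that admit such a dimension-free bound.

Strassen's tensor belongs to a family familiar in algebraic complexity, the \emph{iterated matrix multiplication tensors} $\mu_{\mathbf n}(X_1,\dots,X_k)=\tr(X_k\cdots X_1)$. Here $X_i$ is $n_{i+1}\times n_i$, with indices modulo $k$. For $\bp=(p_1,\dots,p_k)\in[1,\infty]^k$, put
\[
\|\mu_{\mathbf n}\|_{\bp}=\max\bigl\{|\tr(X_k\cdots X_1)|:\|X_i\|_{p_i,p_{i+1}}\le1\text{ for all }i\bigr\},
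\qquad K_{\bp}=\sup_{\mathbf n}\|\mu_{\mathbf n}\|_{\bp}.
\]
What becomes of the uniqueness theorem? In other words, \emph{for which $\bp$ is $K_\bp$ finite?}

For $\bp=(1,q,\infty)$, Santos and Serrano-Rodr\'iguez \cite{SS} recently showed that $\|\mu_{\mathbf n}\|_\bp$ has order $(\min_i n_i)^{|1/q-1/2|}$. For longer products, the theory of summing operators supplies sufficient conditions. The trace of a product of two $2$-summing operators is bounded, which settles $(1,2,1,2)$, for instance. Kwapie\'n's theorem on operators from $\ell_1$ to $\ell_p$ \cite{Kw}, together with the eigenvalue estimates of K\"onig, Retherford, and Tomczak-Jaegermann \cite{KRT} and Pietsch \cite{Pie}, gives further cases. These are the closest results that we know of. We will see that an operator also gains summability by passing back and forth between exponents on the same side of $2$, and that this gain is multiplicative.

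To state the answer, let $p^*$ be the H\"older conjugate of $p$ and $\theta(p)=2/p-1$. For $q_0,\dots,q_m\in[1,2)$, set
\[
\alpha(q_0,\dots,q_m)=\prod_{i=1}^m\min\Bigl\{1,\frac{\theta(q_{i-1})}{\theta(q_i)}\Bigr\}.
\]
Call an entry of $\bp$ a \emph{pole} if it equals $1$ or $\infty$. The poles cut the cycle $\bp$ into \emph{arcs} $\bq=(q_0,\dots,q_m)$, each running from a pole to the next one, which may be the same. Every arc is of exactly one of the following kinds, and we attach to it a number $\delta\in[0,1]$.
\begin{enumerate}[\upshape(i)]
\item It is \emph{Hilbertian} if $q_i\ge2\ge q_j$ for some $i\le j$. Then $\delta=0$.
\item It is \emph{one-sided} if all $q_i<2$ or all $q_i>2$. Then $\delta=\alpha(q_0,\dots,q_m)$ or $\delta=\alpha(q_m^*,\dots,q_0^*)$, respectively.
\item It is \emph{crossing} if $q_0,\dots,q_j<2<q_{j+1},\dots,q_m$ for some $0\le j<m$. We then write
\[
p=q_j,\quad q=q_{j+1}^*,\quad \alpha=\alpha(q_0,\dots,q_j),\quad \beta=\alpha(q_m^*,\dots,q_{j+1}^*),
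\]
\[
\sigma=\min\{\theta(p),\theta(q)\},\qquad\varepsilon=\alpha+\beta-1,\qquad\delta=\sigma\max\{\varepsilon,0\}.
\]
The arc is \emph{balanced} if $\varepsilon=0$.
\end{enumerate}
The \emph{weight} of an arc is $w=(1-\delta)/2$. Let $W$ be the total weight of all arcs, $w_1$ that of the arcs from $1$ to $1$, and $w_\infty$ that of the arcs from $\infty$ to $\infty$. Let $b$ be the number of balanced arcs. If there are no poles, all these numbers are zero. We call $\bp$ \emph{exceptional} if $W=1$ and some crossing arc satisfies one of the following:
\begin{enumerate}[\upshape(E1)]
\item $\varepsilon=0$;
\item $\varepsilon>0$, $p<q$, $\alpha<1$, and $w_1=0$;
\item $\varepsilon>0$, $q<p$, $\beta<1$, and $w_\infty=0$.
\end{enumerate}

\begin{theorem}[Classification of Grothendieck inequalities]\label{thm:main}
Let $\bp\in[1,\infty]^k$. Over either $\mathbb R$ or $\mathbb C$, we have $K_\bp<\infty$ if and only if $W\ge1$ and $\bp$ is not exceptional.
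\end{theorem}

Let $\lambda_n$ denote the $n$th eigenvalue in order of decreasing modulus, counted with multiplicity.

\begin{theorem}[Eigenvalues of cyclic products]\label{thm:eig}
Let $\bp\in[1,\infty]^k$. With constants depending only on $\bp$,
\[
\sup|\lambda_n(X_k\cdots X_1)|\asymp n^{-W}\log^b(2n),
\]
where the supremum is over matrices of all compatible sizes with $\|X_i\|_{p_i,p_{i+1}}\le1$. If $W<1$, the supremum of $|\tr(X_k\cdots X_1)|$ over those products that have rank at most $n$ is $\asymp n^{1-W}\log^b(2n)$.
\end{theorem}

For $k=3$, the condition $W\ge1$ forces the arcs $(\infty,1)$ and $(1,2,\infty)$, and we recover the uniqueness theorem of \cite{ZFL}. Three examples show what happens with more factors.
\begin{itemize}
\item For $(1,\frac32,\frac65,\frac32)$, the sharp eigenvalue decay is $n^{-5/12}$, whereas Kwapie\'n's theorem gives $n^{-1/3}$.
\item For $(1,\frac32,s^*,s,3,\infty)$ with $3\le s<\infty$, we have $\alpha=\beta=s/(3s-6)$, so $K_\bp<\infty$ exactly when $s>6$. No exponent equals $2$, and the inequality fails if any one exponent is deleted.
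\item Both $(1,\frac{12}{11},1,\frac32,\frac65,3,\infty)$ and $(1,\frac32,\frac65,3,\infty,12,\infty)$ have arcs of weights $\frac1{12},\frac5{12},\frac12$, and $b=0$. The first has $K_\bp<\infty$ and the second does not.
\end{itemize}

Theorem~\ref{thm:eig} follows from Theorems~\ref{thm:upper} and \ref{thm:lower}. These also prove Theorem~\ref{thm:main} when $W\ne1$. The case $W=1$ is Proposition~\ref{prop:exc} together with Theorem~\ref{thm:crit}.

\section{Iterated matrix multiplication tensor}\label{sec:prelim}

We will use three elementary invariances. Cyclic shifts of $\bp$ preserve traces and nonzero eigenvalues. So does transposition, which replaces $\bp$ by $(p_k^*,\dots,p_1^*)$, preserves the weights of the arcs, and interchanges (E2) and (E3). Finally, the complex $(p,q)$-norm of a real matrix is at most twice its real one. We therefore prove upper bounds over $\mathbb C$ and construct examples over $\mathbb R$.

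All spaces are finite-dimensional, and $\ell_p$ stands for $\ell_p^N$ with $N$ unspecified. Implied constants depend only on the exponents, and a map is \emph{bounded} if its norm is $\lesssim1$. A \emph{chain} along $(q_0,\dots,q_m)$ is a product $Y_m\cdots Y_1$ of bounded maps $Y_i:\ell_{q_{i-1}}\to\ell_{q_i}$; for $m=0$ it is the identity. Products and powers of vectors are taken entrywise, and $S_t$ is the Schatten class.

For $2\le t\le\infty$, the summing norm $\pi_{t,2}(T)$ is the least $C$ such that
\[
\bigl\|(\|Tf_j\|)_j\bigr\|_t\le C\sup_{\|\varphi\|\le1}\Bigl(\sum_j|\varphi(f_j)|^2\Bigr)^{1/2}
\]
for all finite families $(f_j)$, where $\varphi$ ranges over linear functionals. We write $\pi_2=\pi_{2,2}$, and $\pi_{[\gamma]}=\pi_{t,2}$ when $1/t=(1-\gamma)/2$. Between Hilbert spaces $\pi_2$ is the $S_2$-norm, and in general $|\tr(ST)|\le\pi_2(S)\pi_2(T)$. The approximation and Weyl numbers are
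\[
a_n(T)=\min_{\rank F<n}\|T-F\|,\qquad x_n(T)=\sup\{a_n(Tu):u\text{ a contraction defined on }\ell_2\}.
\]
They agree if $T$ is defined on $\ell_2$. We need the following classical facts.
\begin{enumerate}[\upshape(F1)]
\item (Grothendieck, Kwapie\'n; see \cite{DJT}.) If $p\ge2\ge q$, every bounded map $\ell_p\to\ell_q$ is a chain along $(p,2,q)$. Bounded maps from $\ell_1$ or $\ell_\infty$ to $\ell_2$ have $\pi_2\lesssim1$. Every bounded $u:\ell_2\to\ell_1$ equals $\diag(d)\hat u$ with $\|d\|_2\le1$ and $\|\hat u\|_{2,2}\lesssim1$.
\item (Kwapie\'n \cite{Kw}.) Bounded maps $\ell_1\to\ell_p$ have $\pi_{[|\theta(p)|]}\lesssim1$.
\item (Nikishin, Pisier \cite{Pis}.) If $1\le q<p<2$ and $T:\ell_p\to\ell_q$ is bounded, there is a positive probability vector $\nu$ with $\|\nu^{-1/q}Tx\|_{L_{p,\infty}(\nu)}\lesssim\|x\|_p$ for all $x$.
\item (Pisier \cite{Pis}; see \cite[Chapter~10]{DJT}.) If $V$ is defined on $\ell_\infty$ and $2<t<\infty$, there is a probability on the coordinates such that $\|Vf\|\lesssim\pi_{t,2}(V)(\E|f|^2)^{1/t}\|f\|_\infty^{1-2/t}$ for all $f$.
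\item (Krivine; see \cite[Theorem~1.f.14]{LT}.) A map $V$ between Banach lattices satisfies
\[
\Bigl\|\bigl(\textstyle\sum_j|Vf_j|^2\bigr)^{1/2}\Bigr\|\lesssim\|V\|\,\Bigl\|\bigl(\textstyle\sum_j|f_j|^2\bigr)^{1/2}\Bigr\|.
\]
\item (See \cite[Chapters~2 and 3]{Pie}.) We have
\begin{gather*}
x_n(S+T)\le x_n(S)+\|T\|,\qquad x_{m+n-1}(S+T)\le x_m(S)+x_n(T),\\
x_{m+n-1}(ST)\le x_m(S)x_n(T),\qquad x_n(T)\le n^{-1/t}\pi_{t,2}(T),
\end{gather*}
and $|\lambda_{2n-1}(T)|\lesssim(x_1(T)\cdots x_n(T))^{1/n}$.
\end{enumerate}

\section{Weights bound eigenvalues}

The multiplicative gain comes from the next lemma. Inequalities of the form \eqref{eq:interp} underlie the interpolative operator ideals of Jarchow and Matter \cite{JM}.

\begin{lemma}\label{lem:interp}
Let $T$ be a chain along $\bq\in[1,2)^{m+1}$ and $\alpha=\alpha(\bq)$. There is a bounded $h:\ell_{q_m^*}\to\ell_2$ with
\begin{equation}\label{eq:interp}
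\|T^\tp f\|_{q_0^*}\lesssim\|hf\|_2^{1-\alpha}\|f\|_{q_m^*}^\alpha\qquad\text{for all }f.
\end{equation}
Consequently:
\begin{enumerate}[\upshape(i)]
\item if $S$ maps $\ell_1$ or $\ell_\infty$ to $\ell_{q_m^*}$ and $\gamma\in[0,1]$, then $\pi_{[\alpha\gamma]}(T^\tp S)\lesssim\|S\|^{1-\alpha}\pi_{[\gamma]}(S)^\alpha$;
\item if $q_0=1$, there are maps $T_0=T,T_1,T_2,\dots$ with $\|T_i\|\lesssim2^{(\alpha-1)i}$ and $\pi_2(T-T_i)\lesssim2^{\alpha i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:interp} is trivial when $\alpha=1$. Suppose $m=1$ and $q_1<q_0$, so that $1/q_0^*=(1-\alpha)/2+\alpha/q_1^*$. Take $\nu$ from (F3) and put $g=\nu^{-1/q_1^*}f$. Duality and the interpolation inequality for Lorentz norms give
\[
\|T^\tp f\|_{q_0^*}\lesssim\|g\|_{L_{q_0^*,1}(\nu)}\lesssim\|g\|_{L_2(\nu)}^{1-\alpha}\|g\|_{L_{q_1^*}(\nu)}^\alpha.
\]
This is \eqref{eq:interp} with $hf=\nu^{1/2}g$. If $T'$ and $T''$ satisfy \eqref{eq:interp} with data $(h',\alpha')$ and $(h'',\alpha'')$, then $T'T''$ satisfies it with exponent $\alpha'\alpha''$ and $hf=(h'f,h''T'^\tp f)$. The general case follows by induction.

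Part (i) follows from \eqref{eq:interp} and H\"older's inequality, since $\pi_2(hS)\lesssim\|S\|$ by (F1). For (ii), each column $c$ of $T$ satisfies
\[
|f^\tp c|\lesssim2^{\alpha i}\|hf\|_2+2^{(\alpha-1)i}\|f\|_{q_m^*}.
\]
By Hahn--Banach, $c=h^\tp y+z$ with $\|y\|_2\lesssim2^{\alpha i}$ and $\|z\|_{q_m}\lesssim2^{(\alpha-1)i}$. For $i\ge1$, let $T_i$ have the vectors $z$ as its columns, and apply (F1) to the matrix with columns $y$.
\end{proof}

\begin{theorem}\label{thm:upper}
A chain $T$ along an arc of weight $w$ satisfies $x_n(T)\lesssim n^{-w}$, with an additional factor $\log(2n)$ if the arc is balanced. If $w=1/2$ and the arc is not balanced, then $\pi_2(T)\lesssim1$. For contractions $X_i:\ell_{p_i}\to\ell_{p_{i+1}}$,
\[
|\lambda_n(X_k\cdots X_1)|\lesssim n^{-W}\log^b(2n).
\]
\end{theorem}
\begin{proof}
On a Hilbertian arc, $\pi_2(T)\lesssim1$ by (F1). On a one-sided arc from $1$ to $1$, Lemma~\ref{lem:interp}(ii) gives $x_n(T)\lesssim2^{\delta i}n^{-1/2}+2^{(\delta-1)i}$, and we choose $2^i\asymp\sqrt n$. On a one-sided arc from $\infty$ to $\infty$, we apply Lemma~\ref{lem:interp}(i) to $T^\tp$, with $S$ the identity and $\gamma=1$, to get $\pi_{[\delta]}(T)\lesssim1$.

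On a crossing arc, write
\begin{equation}\label{eq:cross}
T=B^\tp MA,
\end{equation}
where $A$ and $B$ are chains along $(q_0,\dots,q_j)$ and $(q_m^*,\dots,q_{j+1}^*)$, and $M:\ell_p\to\ell_{q^*}$ is bounded. Take $A_0,A_1,\dots$ from Lemma~\ref{lem:interp}(ii). The map $S=M(A_i-A_{i+1})$ has $\|S\|\lesssim2^{(\alpha-1)i}$ and $\pi_2(S)\lesssim2^{\alpha i}$. Lemma~\ref{lem:interp}(i) with $\gamma=0$ gives $\pi_2(B^\tp S)\lesssim2^{\varepsilon i}$, and hence
\begin{equation}\label{eq:head}
\pi_2\bigl(B^\tp M(A-A_I)\bigr)\lesssim\sum_{0\le i<I}2^{\varepsilon i}.
\end{equation}
If $\varepsilon<0$, then $\alpha<1$ and $A_I\to0$, so $\pi_2(T)\lesssim1$. Suppose $\varepsilon\ge0$. Applying (F2) to $A_I$ or to $MA_I$ gives $\pi_{[\sigma]}(MA_I)\lesssim\|A_I\|$, and therefore $\pi_{[\beta\sigma]}(B^\tp MA_I)\lesssim\|A_I\|$. Thus
\[
x_{2n-1}(T)\lesssim n^{-1/2}\sum_{0\le i<I}2^{\varepsilon i}+2^{(\alpha-1)I}n^{(\beta\sigma-1)/2}.
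\]
The choice $2^I\asymp n^{\sigma/2}$ gives the required bound.

If $\bp$ has no poles, the eigenvalue estimate is trivial. Otherwise shift $\bp$ so that $p_1$ is a pole. Multiplicativity of Weyl numbers gives $x_n(X_k\cdots X_1)\lesssim n^{-W}\log^b(2n)$, and the last inequality of (F6) finishes the proof.
\end{proof}

\section{Weights are sharp}

Identity and Hadamard matrices were the test matrices in \cite{ZFL}. We let them act between Rosenthal's spaces; see \cite{GPP} for a related method of factoring identities through a single $L_p$.

For a finite family $x=(x_a)$ of vectors in Euclidean $\mathbb R^d$, write $\|x\|_{(p)}$ for the $\ell_p$-norm of $(\|x_a\|_2)_a$. Unless stated otherwise, $d=1$. Given $1\le p<2$ and numbers $\omega_a\ge1$, let $E_p(\omega)$ be the space with norm and dual norm
\[
\inf_{x=y+z}\bigl(\|y\|_{(p)}+\|\omega z\|_{(2)}\bigr)\qquad\text{and}\qquad\max\bigl\{\|x\|_{(p^*)},\|x/\omega\|_{(2)}\bigr\}.
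\]
Let $p>1$, and let $\xi_a$ be independent symmetric three-valued random variables with $L_{p^*}$-norm $1$ and $L_2$-norm $1/\omega_a$. Rosenthal \cite{Ros} proved that $\|\sum x_a\xi_a\|_{L_{p^*}}$ is equivalent to the dual norm above, and that the orthogonal projection onto the span of the $\xi_a$ is bounded on $L_{p^*}$. The constants depend only on $p$. Both statements extend to all $d$, by the Khintchine--Kahane inequality and (F5). Moreover, Khintchine's inequality shows that the identity of $\ell_2$ factors boundedly through $\ell_r$ whenever $1<r<\infty$.

It follows that \emph{for $1<p<2$, the identity of $E_p(\omega)$ factors boundedly through $\ell_p$}. For $p=d=1$, we have $E_1(\omega)=\ell_1$ whenever $\sum\omega_a^{-2}\le1$.

\begin{lemma}\label{lem:model}
Let $q_0=1$, $q_1,\dots,q_{m-1}\in(1,2)$, $q_m\in[1,2)$, and $\alpha=\alpha(\bq)$. The following maps into $E_{q_m}(\omega)$ are products of bounded maps passing successively through $\ell_{q_1},\dots,\ell_{q_{m-1}}$:
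\begin{enumerate}[\upshape(i)]
\item multiplication by $\omega^{\alpha-1}$, defined on $\ell_1$;
\item if $\alpha<1$, the map $(x_a)_{a\le n}\mapsto(\omega_l^{\alpha-1}F_lx_a)_{a\le n,\,l\le J}$, defined on $\ell_1^{nd}$.
\end{enumerate}
In \textup{(ii)}, the weights $\omega_{a,l}=\omega_l$ form a geometric progression with a fixed ratio other than $1$, and the $d\times d$ matrices $F_l$ satisfy $\|F_l\|_{r,2}\le2$ for $r=\max_iq_i$.
\end{lemma}
\begin{proof}
Put $\gamma_i=\alpha(q_i,\dots,q_m)$. The identity $\ell_1\to E_1(\omega^{\gamma_0})$ is a contraction. For (i), it suffices to show that multiplication by $\omega^{\gamma_{i-1}-\gamma_i}$ is a contraction from $E_{q_{i-1}}(\omega^{\gamma_{i-1}})$ to $E_{q_i}(\omega^{\gamma_i})$. This is clear if $q_i\ge q_{i-1}$, since then $\gamma_{i-1}=\gamma_i$. Otherwise put $\eta=\theta(q_{i-1})/\theta(q_i)<1$ and $\zeta=\omega^{\gamma_i}$. The dual assertion follows from $\zeta^{-\eta}\zeta^{\eta-1}=\zeta^{-1}$ and H\"older's inequality
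\[
\|\zeta^{\eta-1}y\|_{(q_{i-1}^*)}\le\|y\|_{(q_i^*)}^\eta\|y/\zeta\|_{(2)}^{1-\eta}.
\]
This argument is valid for every $d$.

For (ii), use identity matrices up to the first step $i$ with $q_i<q_{i-1}$. At that step, map $\ell_{q_{i-1}}^{nd}$ to $E_{q_i}(\zeta)$ by $x\mapsto(\zeta_l^{\eta-1}F_lx_a)_{a,l}$, and then continue as in (i). To bound the transpose of this map, put $s_a=\max_l\|y_{a,l}\|_2$ and $t_a=\max_l\|y_{a,l}\|_2/\zeta_l$. Summing two geometric series, we get
\[
\Bigl\|\sum_l\zeta_l^{\eta-1}F_l^\tp y_{a,l}\Bigr\|_{q_{i-1}^*}\le2\sum_l\min\{\zeta_l^{\eta-1}s_a,\zeta_l^\eta t_a\}\lesssim s_a^\eta t_a^{1-\eta}.
\]
H\"older's inequality in $a$ completes the proof.
\end{proof}

We join the two halves of a crossing arc by a block diagonal map. Suppose that $O_l:\mathbb R^{nd}\to\mathbb R^{n_l}$ satisfy
\begin{equation}\label{eq:blocks}
\|O_lx\|_2\lesssim\|x\|_{(2)},\qquad\omega_l\|O_lx\|_{q^*}\lesssim\|x\|_{(p)}.
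\end{equation}
Then $M=\bigoplus_l\omega_lO_l$ is bounded from $E_p(\omega)$ to $E_q(\omega)^*$. Here the $l$th block of each space has weight $\omega_l$, and the second space has scalar coordinates. Indeed, $\|Mz\|_2\lesssim\|\omega z\|_{(2)}$ controls both terms of the target norm. Also $\|My/\omega\|_2$ and $\|My\|_{q^*}$ are both $\lesssim\|y\|_{(p)}$, because $p\le2\le q^*$.

For $n$ a power of $2$, let $H_n$ be the symmetric orthogonal Sylvester--Hadamard matrix. Its entries are $\pm n^{-1/2}$, so Riesz--Thorin gives $\|H_n\|_{r,r^*}\le n^{-\theta(r)/2}$ for $1\le r\le2$.

\begin{theorem}\label{thm:lower}
For every power of two $n$, there are contractions $X_i:\ell_{p_i}\to\ell_{p_{i+1}}$ whose product has rank $n$ and has $n$ equal eigenvalues $\gtrsim n^{-W}\log^b(2n)$.
\end{theorem}
\begin{proof}
If there are no poles, factor the identity of $\ell_2^n$ through each $\ell_{p_i}$. Otherwise give each pole dimension $n$. Along each arc we construct a chain equal to an orthogonal matrix times
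\begin{equation}\label{eq:scalar}
n^{-w+(\theta(q_0)-\theta(q_m))/4},
\end{equation}
with an additional factor $\asymp\log(2n)$ if the arc is balanced.

On a Hilbertian arc, use the normalized identities $\ell_{q_0}^n\to\ell_2^n\to\ell_{q_m}^n$, and factor $\ell_2^n$ through the intermediate spaces. Note that any orthogonal matrix may be inserted here. On a one-sided arc, use Lemma~\ref{lem:model}(i) with $\omega=\sqrt n$, or its transpose.

On a crossing arc, $O_l=H_n$ satisfies \eqref{eq:blocks} whenever $1\le\omega_l\le n^{\sigma/2}$. Using Lemma~\ref{lem:model} for both $A$ and $B$ in \eqref{eq:cross}, we obtain the chain $\sum_l\omega_l^\varepsilon H_n$. If $\varepsilon\ne0$, we use part (i) with a single block, of weight $n^{\sigma/2}$ for $\varepsilon>0$ and of weight $1$ for $\varepsilon<0$. If $\varepsilon=0$, then $\alpha,\beta<1$, and we use part (ii) with $F_l=1$ and all weights $2^l\in[1,n^{\sigma/2}]$.

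The terms involving $\theta$ in \eqref{eq:scalar} cancel around the cycle. If there is a crossing arc, there is also an arc from $\infty$ to $1$. That arc is Hilbertian, and we use it to cancel the orthogonal factors. The product based at a pole is then the required multiple of $I_n$. Normalizing the factors costs only a constant.
\end{proof}

\section{Grothendieck inequalities of weight one}

When $W=1$, the eigenvalue bound does not decide whether the trace is bounded. The issue is whether one product can have large eigenvalues at many scales simultaneously. We first rule out the exceptional tuples.

\begin{proposition}\label{prop:exc}
If $\bp$ is exceptional, then $K_\bp=\infty$.
\end{proposition}
\begin{proof}
Theorem~\ref{thm:lower} covers (E1), so by transposition we may assume (E2). Then $1<p<q<2$ and $0<\delta<1$. Each arc from $\infty$ to $1$ has weight $1/2$, so there is exactly one, and $w_\infty=\delta/2$. In particular, all arcs from $\infty$ to $\infty$ are one-sided. Every arc from $1$ to $1$ has weight zero and hence equals $(1,1)$.

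Fix $J$. For a large power of two $h$, put $P^\pm=(I\pm H_h)/2$ and $d=h^J$. The matrices
\[
P_l=(P^+)^{\otimes(l-1)}\otimes P^-\otimes I^{\otimes(J-l)},\qquad1\le l\le J,
\]
are mutually orthogonal projections of ranks $2^{-l}d$. Each $2^lP_l-I$ is a sum of fewer than $2^J$ orthogonal matrices with entries of modulus at most $h^{-1/2}$. Put $F_l=2^{l/2}P_l$, and let $r<2$ be the largest exponent in the first half of the crossing arc. By Riesz--Thorin,
\[
\|F_l\|_{r,2}^2=\|2^lP_l\|_{r,r^*}\le1+2^Jh^{-\theta(r)/2}\le2
\]
once $h$ is large. Fix such an $h$.

Let $n_l=2^{-l}nd$, $\omega_l=n_l^{\sigma/2}$, and $O_l=n_l^{-1/2}G_l(I_n\otimes P_l)$, where $G_l$ is a standard Gaussian $n_l\times nd$ matrix. Chevet's inequality \cite[\S3.3]{LeT} states that $\E\|G:E\to F\|\le\E\|g\|_F+\E\|g\|_{E^*}$ whenever the identities $E\to\ell_2$ and $\ell_2\to F$ are contractions. Here $G$ and $g$ are standard Gaussian. It gives
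\[
\E\|O_l\|_{2,2}\le2,\qquad\E\sup_{\|x\|_{(p)}\le1}\|G_lx\|_{q^*}\lesssim n_l^{1/q^*}+n^{1/p^*}\sqrt d.
\]
As $p<q$, the first summand dominates for large $n$. We have $\omega_ln_l^{-1/2+1/q^*}=1$, and $\|O_l\|_{S_2}^2/n_l\to1$ in probability. By Markov's inequality, for large $n$ we may choose each $G_l$ so that \eqref{eq:blocks} holds and $\|O_l\|_{S_1}\gtrsim n_l$, with constants independent of $J$.

Use Lemma~\ref{lem:model}(ii) for $A$ and Lemma~\ref{lem:model}(i) for $B$. We obtain the chain
\[
x\mapsto\bigl(n_l^{\delta/2}2^{l/2}O_lx\bigr)_{l\le J}
\]
along the crossing arc. Let $\nu$ be the probability vector equal to $1/(Jn_l)$ on the $l$th block. By Lemma~\ref{lem:model}(i) with $\omega=\nu^{-1/2}$, the arcs from $\infty$ to $\infty$ together carry the chain $\diag(\nu)^{\delta/2}$.

Precede these chains by the contraction $(nd)^{-1/2}I:\ell_2\to\ell_1$, and follow them by the contraction $\diag(\nu)^{1/2}:\ell_\infty\to\ell_2$. The result is the map
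\[
x\mapsto J^{-(1+\delta)/2}\bigl(n_l^{-1}O_lx\bigr)_{l\le J}
\]
between Hilbert spaces. The $O_l$ have mutually orthogonal row spaces, so its $S_1$-norm is $\gtrsim J^{(1-\delta)/2}$. A suitable contraction of Hilbert spaces, inserted in the arc from $\infty$ to $1$, turns this norm into the trace. Now let $J\to\infty$.
\end{proof}

For the remaining tuples we show that different scales occupy almost disjoint sets of matrix entries. Christ \cite{Chr} used a similar principle to pass from weak to strong estimates for Radon-like transforms.

Fix a chain $T=Y_m\cdots Y_1$ along $\bq=(1,q_1,\dots,q_m)\in[1,2)^{m+1}$, with $m\ge1$ and $q_1>1$. Put
\[
r=q_m,\quad s=q_1^*,\quad\kappa=\tfrac12\alpha(\bq)\theta(r),\quad\tfrac1t=\tfrac12-\kappa,\quad V=(Y_m\cdots Y_2)^\tp:\ell_{r^*}\to\ell_s.
\]
Since $0<2\kappa\le\theta(q_1)<1$, both $s$ and $t$ lie in $(2,\infty)$. For a matrix $R$, let $\rho(R)$ be the vector of Euclidean norms of its rows, and set
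\[
N(R)=\pi_{t,2}\bigl(V\diag\rho(R):\ell_\infty\to\ell_s\bigr)=\sup\Bigl\{\Bigl(\sum_j\|Vf_j\|_s^t\Bigr)^{1/t}:\sum_j|f_j|^2\le\rho(R)^2\Bigr\}.
\]
For mutually orthogonal projections $P_l$,
\begin{equation}\label{eq:N}
\Bigl(\sum_lN(RP_l)^t\Bigr)^{1/t}\le N(R)\lesssim\|\rho(R)\|_{r^*}.
\end{equation}
The first inequality holds because $\sum_l\rho(RP_l)^2\le\rho(R)^2$. The second is Lemma~\ref{lem:interp}(i), since $\alpha(q_1,\dots,q_m)=\alpha(\bq)$ and $\pi_{r^*,2}(\diag\rho:\ell_\infty\to\ell_{r^*})\le\|\rho\|_{r^*}$.

An \emph{$n$-atom} is a matrix $n^{-\kappa}VR\Xi$ with $N(R)\le1$, $\|\Xi\|_{2,2}\le1$, and $\rank\Xi\le n$. For matrices of equal size with columns $\Phi_j$ and $\Phi_j'$, define
\[
[\Phi,\Phi']=\sum_j\|\Phi_j\Phi'_j\|_{s/2},\qquad\tn{\Phi}^2=[\Phi,\Phi]=\sum_j\|\Phi_j\|_s^2.
\]
The bracket is subadditive in each argument and is at most $\tn\Phi\,\tn{\Phi'}$. Expanding the bracket shows that, for fixed $c>0$,
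\begin{equation}\label{eq:orth}
[\Phi^{(l)},\Phi^{(l')}]\lesssim2^{-c|l-l'|}\text{ for all }l,l'\quad\Longrightarrow\quad\tn{\textstyle\sum_lz_l\Phi^{(l)}}\lesssim\|z\|_2.
\end{equation}

\begin{lemma}\label{lem:atoms}
There is $c>0$, depending only on $\bq$, such that $[\Phi,\Phi']\lesssim(n/n')^c$ whenever $\Phi$ is an $n$-atom, $\Phi'$ is an $n'$-atom, and $n\le n'$.
\end{lemma}
\begin{proof}
Write $\Phi=n^{-\kappa}VR\Xi$ and $\Phi'=n'^{-\kappa}VR'\Xi'$, and absorb $\diag(\rho(R)+\rho(R'))$ into $V$. Now the rows of $R$ and $R'$ have norm at most $1$, and $\pi_{t,2}(V:\ell_\infty\to\ell_s)\le2$. Take the probability $\mathbb P$ given by (F4). For $F^2=\sum_j|f_j|^2$, we have
\begin{equation}\label{eq:square}
\Bigl\|\sum_j|Vf_j|^2\Bigr\|_{s/2}\lesssim(\E F^2)^{2/t}\|F\|_\infty^{4\kappa}.
\end{equation}
To see this, apply (F5) with the lattice norm $\max\{(\E|f|^2/a)^{1/2},\|f\|_\infty/\|F\|_\infty\}$ and let $a\downarrow\E F^2$.

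The columns $\xi_j$ of $\Xi$ satisfy $\sum_j\|\xi_j\|_2^2\le n$, and $\sum_j|R\xi_j|^2\le1$ entrywise. By H\"older's inequality,
\begin{equation}\label{eq:single}
\tn{VR\Xi}^2\lesssim\sum_j(\E|R\xi_j|^2)^{2/t}\|\xi_j\|_2^{4\kappa}\le n^{2\kappa}.
\end{equation}
Thus $\tn\Phi\lesssim1$, and likewise $\tn{\Phi'}\lesssim1$.

Fix $L\ge1$. As a map $\ell_2\to L_2(\mathbb P)$, $R$ has at most $n/L$ singular values exceeding $(L/n)^{1/2}$. Let $P$ project onto the corresponding right singular vectors. By \eqref{eq:single}, replacing $R$ by $R(I-P)$ changes $\Phi$ by $O(L^{-\kappa})$ in $\tn\cdot$. After this replacement,
\[
\E|Rx|^2\le(L/n)\|x\|_2^2\qquad\text{for all }x.
\]
Write $(Rx)_i=\langle x,r_i\rangle$, where $\|r_i\|_2\le1$ and the inner product is linear in $x$.

We decompose each unit vector $x$ by the perceptron argument \cite{Nov}. Put $\eta=L^{-1/(\kappa t)}$ and start from $y=x$. As long as $\Omega=\{i:|(Ry)_i|>\eta\}$ has probability greater than $1/(Ln)$, subtract from $y$ the vector $\eta\,\E[\sgn((Ry)_i)r_i\mid\Omega]$. Each step lowers $\|y\|_2^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ steps. At the end,
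\[
x=y+\eta^{-1}\E_i[g(i)r_i],\qquad\|y\|_2\le1,\qquad\E|g|\le1,\qquad\|g\|_\infty\le Ln.
\]
Splitting $Ry$ into its parts off and on the final set $\Omega$ gives
\[
\|VRy\|_s\lesssim(L/n)^{1/t}\eta^{2\kappa}+(Ln)^{-1/t}\lesssim(Ln)^{-1/t}.
\]

Apply this to $x=\xi_j/\|\xi_j\|_2$ to obtain $y_j$ and $g_j$, taking both to be zero if $\xi_j=0$. The $y_j$ contribute to $\Phi$ a matrix with $\tn\cdot\lesssim L^{-1/t}$. Call the remaining matrix $\Phi^0$. We may write $VRr_i=C(L/n)^{1/t}v_i$ with $\|v_i\|_s\le1$. The triangle and Cauchy--Schwarz inequalities then yield
\begin{equation}\label{eq:mainpart}
[\Phi^0,\Phi']\lesssim\eta^{-1}L^{1/t}\Bigl(\sum_j\E_i|g_j(i)|\,\|v_i\Phi_j'\|_{s/2}^2\Bigr)^{1/2}.
\end{equation}
For $\|v\|_s\le1$, Cauchy--Schwarz and H\"older give
\[
\|v\phi\|_{s/2}^2\le\bigl\||v|^{s-2}|\phi|^2\bigr\|_1^{2/s}\bigl\||v|^2|\phi|^{s-2}\bigr\|_1^{2/s}\le\bigl\||v|^{s-2}|\phi|^2\bigr\|_1^{2/s}\|\phi\|_s^{2(1-2/s)}.
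\]
By H\"older's inequality and $\tn{\Phi'}\lesssim1$, the sum in \eqref{eq:mainpart} is therefore $\lesssim\Sigma^{2/s}$, where
\[
\Sigma=\E_i\Bigl\||v_i|^{s-2}\sum_j|g_j(i)||\Phi_j'|^2\Bigr\|_1\le\E_i\Bigl\|\sum_j|g_j(i)||\Phi'_j|^2\Bigr\|_{s/2}.
\]
For fixed $i$, apply \eqref{eq:square} to $f_j=|g_j(i)|^{1/2}R'\xi_j'$, where $\xi_j'$ are the columns of $\Xi'$. The square function $F_i$ of this family satisfies $F_i^2\le Ln$ and $\E_iF_i^2\le1$ entrywise. Jensen's inequality gives $\Sigma\lesssim(Ln/n')^{2\kappa}$. Altogether,
\[
[\Phi,\Phi']\lesssim L^{-\kappa}+L^{-1/t}+L^{1/(\kappa t)+1/t}(Ln/n')^{2\kappa/s}.
\]
Take $L$ to be a sufficiently small positive power of $n'/n$.
\end{proof}

\begin{proposition}\label{prop:endpoint}
With $T$, $r$, and $t$ as above, let $u:\ell_2\to\ell_1$ be bounded. Then
\begin{enumerate}[\upshape(i)]
\item $\sum_{l\ge0}\bigl(2^{l/t}a_{2^l}(Tu)\bigr)^2\lesssim1$;
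\item $Tu=u'D$, where $u':\ell_2\to\ell_r$ is a contraction and $\|D\|_{S_t}\lesssim1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $u=\diag(d)\hat u$ as in (F1). The $\ell_{q_1}$-norms of the columns of $Y_1\diag(d)$ have bounded square sum. Hence, for every matrix $Z$ of the size of $Tu$,
\begin{equation}\label{eq:pair}
|\tr(Z^\tp Tu)|\lesssim\tn{VZ\hat u^\tp}.
\end{equation}
Suppose $Z=\sum_lR_l\Xi_l$, where the $\Xi_l$ are Hilbert space contractions with $\rank\Xi_l\le2^l$. Lemma~\ref{lem:atoms} and \eqref{eq:orth} give
\begin{equation}\label{eq:test}
|\tr(Z^\tp Tu)|\lesssim\Bigl(\sum_l4^{l\kappa}N(R_l)^2\Bigr)^{1/2}.
\end{equation}

For (i), choose successively orthonormal vectors $e_j$ with $\|Tue_j\|_r\ge a_j(Tu)$. Only those $l$ with $2^l\le\rank(Tu)$ matter. For these, let $Q_l$ have columns $e_1,\dots,e_{2^l}$. By Minkowski's inequality and duality,
\[
2^{l/2}a_{2^l}(Tu)\le\|\rho(TuQ_l)\|_r=\tr(R_l^\tp TuQ_l)
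\]
for some $R_l$ with $\|\rho(R_l)\|_{r^*}\le1$. Apply \eqref{eq:test} and \eqref{eq:N} to $Z=\sum_lz_l2^{-l\kappa}R_lQ_l^\tp$ with arbitrary $z_l\ge0$. We get $\sum_lz_l2^{l/t}a_{2^l}(Tu)\lesssim\|z\|_2$, which proves (i).

For (ii), let $Q$ be square with $\|Q\|_{S_{1/\kappa}}\le1$, and let $\|\rho(R)\|_{r^*}\le1$. Let $P_l$ project onto the left singular vectors of $Q^\tp$ with indices in $[2^l,2^{l+1})$. Apply \eqref{eq:test} to $RQ^\tp=\sum_l(RP_l)(P_lQ^\tp)$. H\"older's inequality and \eqref{eq:N} give
\[
|\tr(R^\tp TuQ)|\lesssim\Bigl(\sum_l2^la_{2^l}(Q)^{1/\kappa}\Bigr)^\kappa\Bigl(\sum_lN(RP_l)^t\Bigr)^{1/t}\lesssim1.
\]
Thus $\|\rho(TuQ)\|_r\lesssim1$.

For a positive probability vector $\nu$, put $D_\nu=\diag(\nu)^{1/2-1/r}Tu$. The function $\|D_\nu Q\|_{S_2}^2$ is convex in $\nu$ and linear in $QQ^\dag$, which ranges over a compact convex set. Its infimum over $\nu$ is $\|\rho(TuQ)\|_r^2$, and its maximum over $Q$ is $\|D_\nu\|_{S_t}^2$. The minimax theorem provides $\nu$ with $\|D_\nu\|_{S_t}\lesssim1$. Take $u'=\diag(\nu)^{1/r-1/2}$.
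\end{proof}

\begin{theorem}\label{thm:crit}
If $W=1$ and $\bp$ is not exceptional, then $K_\bp<\infty$.
\end{theorem}
\begin{proof}
Let $T$ be a chain along an arc from $1$ to $1$ of weight $w$. For each contraction $u:\ell_2\to\ell_1$, there is a contraction $u':\ell_2\to\ell_1$ with
\begin{equation}\label{eq:push}
Tu=u'D,\qquad\|D\|_{S_{1/w}}\lesssim1.
\end{equation}
This is trivial for the arc $(1,1)$, follows from (F1) for a Hilbertian arc, and is Proposition~\ref{prop:endpoint}(ii) otherwise. By H\"older's inequality for Schatten norms, \eqref{eq:push} extends to products of such chains, with the weights added.

\smallskip\noindent\textsc{Case I:} \emph{All poles are equal.} By transposition and a shift, we may assume that they equal $1$ and that $p_1=1$. Let $T=X_k\cdots X_1$. Starting from an invertible contraction $u$ and iterating \eqref{eq:push}, we get $T^mu=u_mD_m\cdots D_1$ with $\|u_m\|\le1$ and $\|D_i\|_{S_1}\le C$. Weyl's inequality gives
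\[
\sum_n|\lambda_n(T)|\le\|u^{-1}T^mu\|_{S_{1/m}}^{1/m}\le C\|u^{-1}\|^{1/m}.
\]
Letting $m\to\infty$ settles this case.

\smallskip
From now on both poles occur, so there are equally many arcs from $\infty$ to $1$ and from $1$ to $\infty$. No arc is balanced. If two arcs have weight $1/2$, their chains have $\pi_2\lesssim1$ by Theorem~\ref{thm:upper}, and the trace is bounded. Otherwise there is exactly one arc from $\infty$ to $1$, the arc from $1$ to $\infty$ is crossing with $\varepsilon>0$, and all other arcs are one-sided. With $\delta$ referring to the crossing arc, $w_1+w_\infty=\delta/2>0$. By transposition, assume $w_1>0$.

Factor the chain from $\infty$ to $1$ through $\ell_2$. With the notation of \eqref{eq:cross}, the trace becomes
\[
\tr(v^\tp B^\tp MAu),\qquad u,v:\ell_2\to\ell_1.
\]
Here $u$ is a bounded map followed by the chains from $1$ to $1$, and $v$ is a bounded map followed by the transposes of the chains from $\infty$ to $\infty$. Apply Proposition~\ref{prop:endpoint}(i) to the first arc of positive weight in $u$, and Theorem~\ref{thm:upper} with (F6) to the later ones. This gives
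\begin{equation}\label{eq:approx}
\sum_l\bigl(2^{lw_1}a_{2^l}(u)\bigr)^2\lesssim1.
\end{equation}
The same holds for $v$ and $w_\infty$ if $w_\infty>0$.

\smallskip\noindent\textsc{Case II:} $w_\infty>0$. Subtract from $u$ and $v$ their best approximations of rank less than $n$. By (F1), (F6), and Theorem~\ref{thm:upper},
\[
a_{4n}(v^\tp B^\tp MAu)\lesssim n^{-1/2}a_n(v)\cdot n^{-(1-\delta)/2}\cdot a_n(u)=n^{-1}\bigl(n^{w_\infty}a_n(v)\bigr)\bigl(n^{w_1}a_n(u)\bigr).
\]
Summing dyadically and using \eqref{eq:approx} and Cauchy--Schwarz, we see that the $S_1$-norm is bounded.

\smallskip\noindent\textsc{Case III:} \emph{$w_\infty=0$, and $q<p$ or $q=1$.} Here $\beta=1$: this is automatic if $q=1$, and otherwise holds because (E3) fails. Hence $\delta=\alpha\theta(p)$. Apply \eqref{eq:push} to the chains in $u$, and then Proposition~\ref{prop:endpoint}(ii) to $A$; if $p=1$, the second step is unnecessary. Since $w_1+(1-\delta)/2=1/2$, we get $Au=u'D$ with $u'$ bounded and $\|D\|_{S_2}\lesssim1$. The map $v^\tp B^\tp Mu'$ factors through $\ell_\infty$, so its $S_2$-norm is bounded by (F1). Thus the trace is bounded.

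\smallskip\noindent\textsc{Case IV:} \emph{$w_\infty=0$, $p\le q$, and $q>1$.} We use the atoms associated with the chain $T=B$, so that $r=q$ and $\kappa=\beta\sigma/2$. Taking differences of best approximations in \eqref{eq:approx}, write
\[
u=\sum_lz_l2^{-l\delta/2}u_l,\qquad\|z\|_2\lesssim1,\qquad\|u_l\|_{2,1}\le1,\qquad\rank u_l\le2^l.
\]
By \eqref{eq:pair}, applied to the bounded map $v$, the trace has modulus $\lesssim\tn{\sum_lz_l\Psi^{(l)}}$, where
\[
\Psi^{(l)}=2^{-l\delta/2}VMAu_l\hat v^\tp.
\]

Fix $L\ge1$ and $n=2^l$. Let $I\ge0$ be the least integer with $2^I\ge n^{\sigma/2}/L$, and split $A=(A-A_I)+A_I$. Estimate \eqref{eq:head} holds with $V$ in place of $B^\tp$, since both satisfy \eqref{eq:interp} with exponent $\beta$. So $A-A_I$ contributes to $\Psi^{(l)}$ a matrix with
\[
\tn\cdot\lesssim n^{-\delta/2}(n^{\sigma/2}/L)^\varepsilon=L^{-\varepsilon}.
\]
For the other part put $R=MA_Iu_l$. Factoring $u_l$ as in (F1) and using Minkowski's inequality, we obtain
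\[
N(R)\lesssim\|\rho(R)\|_{q^*}\lesssim\|MA_I\|_{1,q^*}\lesssim(n^{\sigma/2}/L)^{\alpha-1}.
\]
Also $R=RP$ for an orthogonal projection $P$ of rank at most $n$. Since $-\delta/2+\kappa+(\alpha-1)\sigma/2=0$, this part of $\Psi^{(l)}$ is $O(L^{1-\alpha})$ times an $n$-atom.

Taking $L=1$ shows that $\tn{\Psi^{(l)}}\lesssim1$. For general $L$, Lemma~\ref{lem:atoms} then gives
\[
[\Psi^{(l)},\Psi^{(l')}]\lesssim L^{-\varepsilon}+L^22^{-c|l-l'|}.
\]
Choose $L=2^{c|l-l'|/3}$ and apply \eqref{eq:orth}.
\end{proof}

\section{Conclusion}

With three factors, Grothendieck's inequality is an isolated point among the $(p,q)$-norm inequalities. With more factors, it belongs to a family described completely by the weight $W$ and conditions (E1)--(E3). We have not determined the values of the finite constants $K_\bp$, nor the exact rate of divergence for exceptional tuples. Our examples of rank $n$ also use intermediate spaces of larger dimension, so Theorem~\ref{thm:eig} does not give the order of growth when every factor is required to be $n\times n$.

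\begin{thebibliography}{99}
\bibitem{Chr} M.~Christ, \emph{Quasiextremals for a Radon-like transform}, preprint, 2011.
\bibitem{DJT} J.~Diestel, H.~Jarchow, and A.~Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.
\bibitem{GPP} E.~D.~Gluskin, A.~Pietsch, and J.~Puhl, \emph{A generalization of Khintchine's inequality and its application in the theory of operator ideals}, Studia Math. 67 (1980), 149--155.
\bibitem{Gro} A.~Grothendieck, \emph{R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques}, Bol. Soc. Mat. S\~ao Paulo 8 (1953), 1--79.
\bibitem{JM} H.~Jarchow and U.~Matter, \emph{Interpolative constructions for operator ideals}, Note Mat. 8 (1988), 45--56.
\bibitem{KRT} H.~K\"onig, J.~R.~Retherford, and N.~Tomczak-Jaegermann, \emph{On the eigenvalues of $(p,2)$-summing operators and constants associated with normed spaces}, J. Funct. Anal. 37 (1980), 88--126.
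\bibitem{Kw} S.~Kwapie\'n, \emph{Some remarks on $(p,q)$-absolutely summing operators in $\ell_p$-spaces}, Studia Math. 29 (1968), 327--337.
\bibitem{LeT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
\bibitem{Nov} A.~B.~J.~Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Sympos. Math. Theory of Automata 12 (1962), 615--622.
\bibitem{Pie} A.~Pietsch, \emph{Eigenvalues and $s$-Numbers}, Cambridge University Press, 1987.
\bibitem{Pis} G.~Pisier, \emph{Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations}, Math. Ann. 276 (1986), 105--136.
\bibitem{Ros} H.~P.~Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math. 8 (1970), 273--303.
\bibitem{SS} J.~Santos and D.~Serrano-Rodr\'iguez, \emph{Effective dimensions in Grothendieck--H\"older inequalities}, arXiv:2610.04398, 2026.
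\bibitem{ZFL} J.~Zhang, S.~Friedland, and L.-H.~Lim, \emph{Grothendieck constant is norm of Strassen matrix multiplication tensor}, arXiv:1711.04427, 2017.
\end{thebibliography}

\end{document}
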